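# Inscribed Ellipsoids and the Complexity of Monotone Generalized Variational Inequalities on Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many evaluations of a monotone mapping a deterministic method needs on a *given* bounded polyhedron in Euclidean space. Let $S$ be the maximum of $\sum_i\log(1+\sigma_i^2/\delta^2)$ over the inscribed ellipsoids, where the $\sigma_i$ are the semi-axes. Let $\omega$ be any concave modulus of continuity of the mapping. Up to absolute constants, reaching weak gap $\delta\omega(\delta)$ takes between $S$ and $S\log S$ evaluations on every packing polyhedron, and between $S/\log p$ and $S$ on every centrally symmetric polyhedron with $p$ facets. The order is exactly $S$ on products of permutation-invariant packing polyhedra. For arbitrary bounded polyhedra we obtain only the bounds $S/\log p$ and $S^2$. The upper bounds come from a new interior method whose number of steps has no explicit dependence on the dimension. It also removes the logarithmic factors from the recent optimal rates on the $\ell_1$ ball.

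*Key words:* Variational inequalities, monotonicity, inscribed ellipsoid, interior proximal method, oracle complexity.

*AMS Mathematics Subject Classification:* 65K10, 90C25, 90C60.

## 1 Introduction

Let $C=\{x\in\mathbb R^n: Ax\le b\}$ be a nonempty bounded polyhedron given by $p$ inequalities. Let $F:C\to\mathbb R^n$ be monotone, and let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous. We look for $x^*\in C$ with

$$\langle F(x^*),x-x^*\rangle+\varphi(x)-\varphi(x^*)\ge0\quad\forall x\in C.\tag{VIP}$$

Building on the interior proximal methods of [2], Anh [1] proposed two algorithms for (VIP) that work with the slacks $b-Ax$. The first needs a Lipschitz condition and the second replaces it by a line search. No rates are given there. This leaves two questions. How does the polyhedron determine the cost of solving (VIP), and how much does the Lipschitz condition save?

The classical bounds see only the diameter of $C$, as for extragradient methods [6], or essentially only its dimension, as for cutting-plane methods [7, 8]. Both can be far from the truth. Loginov et al. [5] recently showed that on the $\ell_1$ ball the optimal error after $T$ evaluations is of order $T^{-2}$ for Lipschitz monotone mappings and $T^{-3}$ for smooth convex minimization, up to factors logarithmic in $T$ and $n$. They ask whether these factors are necessary.

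We answer the two questions, up to one logarithm, for every packing polyhedron and every centrally symmetric bounded polyhedron (Theorem 5.3). A single quantity, computed from inscribed ellipsoids, governs all accuracies and all concave moduli of continuity. On these sets, up to that logarithm, the budget that gives error $\delta$ for bounded mappings gives error $\delta^2$ for Lipschitz mappings and no better. On the $\ell_1$ ball we show that the logarithmic factors in the two rates above are unnecessary.

Our method descends from the inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh [10]. We let the ellipsoid leave the orthant by $\delta$, keep its centre in $C$, and put a linear penalty on the centre. These three changes remove the dimension from the estimate. The direction of the cuts comes from Tseng [11], the final averaging from [7], and the adaptive choice of coordinates in the lower bound from [8]. A related $\log p$ phenomenon for symmetric polytopes is known in statistical estimation [4].

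Throughout, the norm is Euclidean, methods are deterministic, and only evaluations of $F$ are counted. Convex subproblems are solved exactly.

Section 2 contains definitions and a geometric lemma. Section 3 presents the method and Section 4 the lower bound. Section 5 combines them, and Section 6 gives examples.

## 2 Preliminaries on inscribed ellipsoids

We allow $C$ to be any nonempty compact convex set. The unit ball is $\mathbb B$. The symbols $\lesssim$ and $\asymp$ hide absolute constants only.

Fix a concave nondecreasing function $\omega:(0,\infty)\to(0,\infty)$. Then $\omega(t)/t$ is nonincreasing. We assume that

$$\langle F(x)-F(y),x-y\rangle\ge0,\qquad \|F(x)-F(y)\|\le\omega(\|x-y\|)\qquad(x\ne y).\tag{2.1}$$

The choice $\omega(t)=Lt$ is the Lipschitz condition. A constant $\omega$ allows bounded discontinuous mappings.

**Definition 2.1** *The (weak) gap of $x\in C$ is*

$$\operatorname{gap}(x)=\sup_{v\in C}\{\langle F(v),x-v\rangle+\varphi(x)-\varphi(v)\}.$$

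*For $\delta>0$, let $N(C,\delta)$ be the least number of evaluations of $F$ with which some deterministic method, knowing $C,\varphi,\omega,\delta$, finds a point with gap at most $\delta\omega(\delta)$ for every $\varphi$ and every $F$ satisfying (2.1).*

The constants in our bounds on $N$ do not depend on $\omega$.

**Definition 2.2** *Let*

$$S(C,\delta)=\max\sum_i\log(1+\sigma_i^2/\delta^2),$$

*where the maximum is over the ellipsoids contained in $C$, possibly degenerate, and the $\sigma_i$ are their semi-axes. For $C\subset\mathbb R^n_+$, let*

$$\Lambda(C,\delta)=\max_{x\in C}\sum_i\log(1+x_i^2/\delta^2).$$

*We call $C\subset\mathbb R^n_+$ down-closed if $0\le y\le x\in C$ implies $y\in C$.*

Packing polyhedra $\{x\ge0:Wx\le w\}$, with $W\ge0$, are down-closed. For every down-closed set,

$$\tfrac14\Lambda(C,\delta)\le S(C,\delta)\le\Lambda(C,\delta).\tag{2.2}$$

Indeed, for $x\in C$ the box $[0,x]$ contains an ellipsoid with semi-axes $x_i/2$. Conversely, let $z+B\mathbb B\subset C$ with $B\succeq0$. Then the $i$-th row of $B$ has norm at most $z_i$, so Hadamard's inequality gives $\det(I+B^2/\delta^2)\le\prod_i(1+z_i^2/\delta^2)$.

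The next lemma is a form of the volume estimate behind [10]. We need the additional information that the new centre is the midpoint.

**Lemma 2.3** *Let $E,E'$ be full-dimensional ellipsoids with centres $z,z'$, and suppose that $z\notin\operatorname{int}E'$. Then $\operatorname{conv}(E\cup E')$ contains an ellipsoid $E''$ with centre $(z+z')/2$ such that*

$$\log\operatorname{vol}E''\ge\tfrac12(\log\operatorname{vol}E+\log\operatorname{vol}E')+\tfrac1{50}.$$

**Proof.** The statement is affine invariant. After simultaneous diagonalization and scaling, we may assume that

$$E=d+(I+D)\mathbb B,\qquad E'=-d+(I-D)\mathbb B,$$

where $D=\operatorname{diag}(s_i)$ and $|s_i|<1$. The mean of the two logarithmic volumes is $\log\operatorname{vol}\mathbb B+\frac12\log\det(I-D^2)$.

Let $h$ be the support function of the convex hull. Using $\max(s,t)=\frac12(s+t)+\frac12|s-t|$ and the triangle inequality, we obtain

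$$h(\xi)\ge\|\xi\|+\big(|\langle d,\xi\rangle|-\|D\xi\|\big)_+ .$$

Thus the hull contains $\mathbb B$. If some $|s_i|>1/2$, then $E''=\mathbb B$ works, because $\frac12\log\frac43>\frac1{50}$.

Suppose that all $|s_i|\le1/2$. Since $(s-t)_+^2\ge s^2/2-t^2$ for $s,t\ge0$, we have

$$h(\xi)^2\ge\langle Q\xi,\xi\rangle,\qquad Q=I-D^2+\tfrac12dd^T.$$

So the hull contains $E''=Q^{1/2}\mathbb B$. The hypothesis says that $\|2(I-D)^{-1}d\|\ge1$. Hence

$$\langle(I-D^2)^{-1}d,d\rangle=\sum_i\frac{d_i^2}{(1-s_i)^2}\cdot\frac{1-s_i}{1+s_i}\ge\frac1{12}.$$

Therefore $\det Q\ge\frac{25}{24}\det(I-D^2)$, and $\frac12\log\frac{25}{24}>\frac1{50}$. □

## 3 The interior-ellipsoid proximal method

In this section $C\subset\mathbb R^n_+$. Fix $\delta>0$ and weights $\alpha\in\mathbb R^n_+$, and put

$$\gamma(a,t)=\log\frac{1+a}{1+\min(t,1)}+\frac{t-a}{1+a},\qquad \Gamma_\alpha(C,\delta)=\max_{v\in C}\sum_i\gamma(\alpha_i,v_i/\delta).$$

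With $s=t/(1+a)\le t$, we have

$$\gamma(a,t)\le\log(1+a)+s-\log(1+\min(s,1))\le\log(1+a)+\min(s,s^2).\tag{3.1}$$

**Algorithm 3.1**

*Step 0.* Set $k:=0$, $c:=\delta/(2\omega(\delta))$ and $P_0:=\{x: x_i\ge-\delta\ \ \forall i\}$.

*Step 1.* If $k>25\Gamma_\alpha(C,\delta)$, go to Step 4. Otherwise solve the convex program

$$\max\Big\{\log\det(B/\delta)-\sum_i\frac{z_i}{\delta(1+\alpha_i)}:\ z\in C,\ B\succ0,\ z+B\mathbb B\subset P_k\Big\}\tag{3.2}$$

to obtain $(z^k,B_k)$. If it is infeasible, go to Step 4.

*Step 2.* Compute

$$y^k:=\operatorname{argmin}\Big\{\langle F(z^k),y\rangle+\varphi(y)+\frac1{2c}\|y-z^k\|^2:\ y\in C\Big\},$$

$$q^k:=F(y^k)-F(z^k)+\frac1c(z^k-y^k).$$

If $q^k=0$, stop and return $y^k$.

*Step 3.* Set $P_{k+1}:=P_k\cap\{x:\langle q^k,x-z^k\rangle\le0\}$ and $k:=k+1$, and go to Step 1.

*Step 4.* Choose convex weights $\lambda_0,\dots,\lambda_{k-1}$ minimizing $\max_{v\in C}\sum_j\lambda_j\langle q^j,y^j-v\rangle$. Return $\bar y:=\sum_j\lambda_jy^j$.

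In (3.2), the $i$-th row of $B$ has norm at most $z_i+\delta$. So the feasible set is bounded, and the maximum is attained whenever the program is feasible. It is feasible for $k=0$.

We first analyse Steps 1 and 3. The argument does not depend on how the vectors $q^j\neq0$ are chosen.

**Lemma 3.2** *When Step 4 is reached, for every $v\in C$ there is $j<k$ such that*

$$\langle q^j,z^j-v\rangle<2\delta\|q^j\|.$$

**Proof.** By scaling, let $\delta=1$. Denote the optimal value of (3.2) by $W_k$. Hadamard's inequality gives $\det B\le\prod_i(1+z_i)$. The function $\log(1+t)-t/(1+a)$ is largest at $t=a$, so

$$W_0\le\sum_i\Big(\log(1+\alpha_i)-\frac{\alpha_i}{1+\alpha_i}\Big).\tag{3.3}$$

Suppose that programs $j$ and $j+1$ are both feasible. Both optimal ellipsoids lie in $P_j$, and $z^j$ is not interior to the second one. The ellipsoid supplied by Lemma 2.3 lies in $P_j$ and has its centre in $C$, so it is feasible for program $j$. As the penalty is linear,

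$$W_j\ge\tfrac12(W_j+W_{j+1})+\tfrac1{50},\qquad\text{that is,}\qquad W_{j+1}\le W_j-\tfrac1{25}.\tag{3.4}$$

Now suppose that some $v\in C$ violates the assertion. Then $v+2\mathbb B$ satisfies all $k$ cuts. Hence the ellipsoid with centre $v$ and matrix $\operatorname{diag}(1+\min(v_i,1))$ lies in $P_k$. So program $k$ is feasible, and

$$W_k\ge\sum_i\Big(\log(1+\min(v_i,1))-\frac{v_i}{1+\alpha_i}\Big).$$

Together with (3.3) and (3.4), this gives $k/25\le\sum_i\gamma(\alpha_i,v_i)\le\Gamma_\alpha$. Neither condition for entering Step 4 then holds, which is a contradiction. □

**Lemma 3.3** *For every $j$ and every $v\in C$,*

$$\langle F(y^j),y^j-v\rangle+\varphi(y^j)-\varphi(v)\le\langle q^j,y^j-v\rangle.\tag{3.5}$$

*If $\langle q^j,z^j-v\rangle\le2\delta\|q^j\|$, then the right side is at most $9\delta\omega(\delta)$.*

**Proof.** Omit the index $j$. Inequality (3.5) is the optimality condition for $y$, rewritten in terms of $q$.

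Put $s=\|z-y\|$ and $m=\max(s,\delta)$. Then $\|F(y)-F(z)\|\le\omega(m)\le m/(2c)$. Thus

$$c\|q\|\le s+m/2,\qquad c\langle q,z-y\rangle\ge s^2-sm/2.$$

It follows that

$$c\langle q,y-v\rangle\le2\delta(s+m/2)-s^2+sm/2.$$

If $s\ge\delta$, the right side equals $3\delta s-s^2/2\le\frac92\delta^2$. If $s\le\delta$, it is at most $\frac52\delta^2$. Finally, $\frac92\delta^2/c=9\delta\omega(\delta)$. □

**Theorem 3.4** *Suppose that $C\subset\mathbb R^n_+$ is compact and convex and that (2.1) holds. Then Algorithm 3.1 returns a point with gap at most $9\delta\omega(\delta)$. Consequently, for every $\alpha\in\mathbb R^n_+$,*

$$N(C,\delta)\le2+50\,\Gamma_\alpha(C,\delta/9).$$

**Proof.** If $q^k=0$, then $y^k$ solves (VIP) by (3.5), and its gap is zero by monotonicity.

Otherwise Lemmas 3.2 and 3.3 give

$$\max_{v\in C}\min_{j<k}\langle q^j,y^j-v\rangle\le9\delta\omega(\delta).$$

By the minimax theorem, the value attained in Step 4 satisfies the same bound. Monotonicity, convexity of $\varphi$ and (3.5) yield, for every $v\in C$,

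$$\langle F(v),\bar y-v\rangle+\varphi(\bar y)-\varphi(v)\le\sum_j\lambda_j\langle q^j,y^j-v\rangle\le9\delta\omega(\delta).$$

There are at most $1+25\Gamma_\alpha$ iterations, with two evaluations each. For the last assertion, run the algorithm with $\delta/9$. □

**Remark 3.5** Sets outside the orthant are handled by lifting. Suppose that $C$ is the image of a compact convex set $C^+\subset\mathbb R^{2n}_+$ under $(x^+,x^-)\mapsto x=x^0+x^+-x^-$. The mapping $(F(x),-F(x))$ satisfies (2.1) on $C^+$ with modulus $2\omega$, and gaps are unchanged. Hence

$$N(C,\delta)\le2+50\,\Gamma_\alpha(C^+,\delta/18).$$

## 4 A lower bound for all deterministic methods

The hard mappings are built from affine functions $u_j(x)=\langle g_j,x\rangle+\beta_j$, $j=1,\dots,m$. Fix $\eta>0$ and define

$$M_j=\max_{i\le j}u_i,\qquad \pi_0=0,\qquad \pi_j=\Big(1+\frac{M_j-M_m}{\eta}\Big)_+,\qquad \rho_j=\pi_j-\pi_{j-1},$$

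$$G(x)=\sum_j\rho_j(x)g_j.$$

The $\rho_j$ are nonnegative and sum to one.

**Lemma 4.1** *(i) If $\rho_j(x)>0$, then $u_j(x)\ge M_m(x)-\eta$.*

*(ii) If $u_j(x)\le u_t(x)$ for all $j>t$, then $G(x)$ is determined by $u_1,\dots,u_t$.*

*(iii) If $\sum_jg_jg_j^T\preceq2I$, then $G$ is monotone and $(4/\eta)$-Lipschitz.*

**Proof.** Put $\mu=M_m-\eta$. For every $j$ we have $u_j\le M_j\le\mu+\eta\pi_j$, with equality throughout when $\rho_j>0$. This proves (i).

In case (ii), $M_j=M_t$ for all $j\ge t$. So $\rho_j=0$ for $j>t$, and the other weights involve only $u_1,\dots,u_t$.

For (iii), let primes denote values at a second point $x'$, and put $\Delta_j=\pi_j-\pi_j'$. Then $\Delta_0=\Delta_m=0$. The inequalities above and their equality cases give

$$\sum_j(\rho_j-\rho_j')(u_j-u_j')\ge\sum_j(\Delta_j-\Delta_{j-1})(\mu-\mu'+\eta\Delta_j)=\frac\eta2\|\rho-\rho'\|^2.$$

The left side equals $\langle G(x)-G(x'),x-x'\rangle$. The right side is at least $\frac\eta4\|G(x)-G(x')\|^2$. □

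**Theorem 4.2** *Suppose that an orthogonal projection of $C$ contains a rectangular box with side lengths $s_i$. Then*

$$N(C,\delta)\ge2^{-15}\sum_i\log(1+s_i^2/\delta^2)-1.$$

*The bound holds already for $\varphi=0$.*

**Proof.** We first remove the short sides, those with $s_i<2^7\delta$. Group them into blocks with $\sum s_i^2\in[2^{14}\delta^2,2^{15}\delta^2)$, leaving a remainder with $\sum s_i^2<2^{14}\delta^2$. Replace each block by its main diagonal, discard the remainder, and project onto the span of the diagonals and the long sides.

We obtain a box, in a projection of $C$, whose sides $\tilde s_i$ are all at least $2^7\delta$. Let $m_i\ge1$ be the largest integer with $8\cdot16^{m_i}\delta\le\tilde s_i$, and put $m=\sum_im_i$. A long original side contributes at most $16m_i$ to $\sum\log(1+s_i^2/\delta^2)$. A block contributes at most $2^{15}$, and so does the remainder. It therefore suffices to show that $N\ge m$ when $m\ge1$.

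Consider a method using at most $m-1$ evaluations. After padding, denote its queries by $x^1,\dots,x^{m-1}$ and its output by $x^m$.

Let $e_i$ be the unit directions of the sides. For each $i$ we maintain a level $l_i$, a slope $\theta_i$ and a number $\zeta_i$. Initially $l_i=m_i$, $\theta_i=1$, and $\zeta_i$ is the $i$-th coordinate of the centre of the box. Put

$$\psi_i(x)=\theta_i|\langle e_i,x\rangle-\zeta_i|+16^{l_i}\delta.$$

Given $x^t$, choose an index $i$ with $l_i\ge1$ that maximizes $\psi_i(x^t)$ among such indices. Choose a sign $\sigma\in\{-1,1\}$ such that

$$u_t(x):=\sigma\theta_i(\langle e_i,x\rangle-\zeta_i)+16^{l_i}\delta$$

equals $\psi_i$ at $x^t$. Then update, in this order,

$$\zeta_i:=\zeta_i-3\sigma16^{l_i}\delta/\theta_i,\qquad\theta_i:=\theta_i/4,\qquad l_i:=l_i-1.$$

The update does not increase $\psi_i$ anywhere, because $\frac34+\frac1{16}\le1$. Hence $u_j(x^t)\le u_t(x^t)$ for every $j>t$. By Lemma 4.1(ii), we can answer the query $x^t$ consistently with the final mapping

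$$F=\tfrac12\omega(\delta)G,\qquad\eta=8\delta.$$

The slopes in each direction decrease geometrically, so $\sum_jg_jg_j^T\preceq\frac{16}{15}I$. Also $\|G\|\le1$. By Lemma 4.1(iii), $F$ is monotone and

$$\|F(x)-F(y)\|\le\omega(\delta)\min(1,\|x-y\|/\delta)\le\omega(\|x-y\|).$$

Each displacement of $\zeta_i$ is one quarter as long as the preceding one. Its total displacement is therefore at most $4\cdot16^{m_i}\delta\le\tilde s_i/2$. So some $v\in C$ has the final numbers $\zeta_i$ as its coordinates $\langle e_i,v\rangle$.

If $u_t$ was created at level $l$, summing the same geometric series gives

$$u_t(v)\le(-3+1+1)16^l\delta\le-16\delta.$$

The last function is created at level one, so $u_m(v)=-32\delta$ and $u_m(x^m)\ge16\delta$.

Put $y=\frac23x^m+\frac13v\in C$. Then $u_m(y)\ge0$. By Lemma 4.1(i), $u_j(y)\ge-8\delta$ whenever $\rho_j(y)>0$. Therefore

$$\langle G(y),x^m-y\rangle=\tfrac12\langle G(y),y-v\rangle=\tfrac12\sum_j\rho_j(y)\big(u_j(y)-u_j(v)\big)\ge4\delta.$$

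Thus $\operatorname{gap}(x^m)\ge2\delta\omega(\delta)$, and the method fails. □

## 5 The complexity on a given polyhedron

It remains to choose the weights $\alpha$ and to find large boxes.

**Lemma 5.1** *Let $C\subset\mathbb R^n_+$ be compact and convex, and put $\Lambda=\Lambda(C,\delta)$.*

*(i) There is $\alpha$ with $\Gamma_\alpha(C,\delta)\lesssim(1+\Lambda)\log(2+\Lambda)$.*

*(ii) If $C$ is down-closed and invariant under permutations of the coordinates, there is $\alpha$ with $\Gamma_\alpha(C,\delta)\le4\Lambda$.*

**Proof.** Let $\delta=1$.

(i) Among random vectors $V$ with values in $C$, maximize

$$\Theta=\sum_i\big[\log(1+\mathbb EV_i)-\mathbb E\log(1+\min(V_i,1))\big].$$

This is a continuous function on the weakly compact set of probability laws on $C$, so a maximizer exists. Set $\alpha=\mathbb EV\in C$. The derivative of $\Theta$ in the direction of the point mass at $v\in C$ is nonpositive. This says exactly that $\sum_i\gamma(\alpha_i,v_i)\le\Theta$. Hence $\Gamma_\alpha\le\Theta$.

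Put $K=\lfloor2\Lambda\rfloor+1$. We split the indices into three groups.

The indices with $\alpha_i\ge1$ contribute at most $\sum_i\log(1+\alpha_i^2)\le\Lambda$ to $\Theta$.

Among the others, fewer than $K$ satisfy $\max_{x\in C}x_i>K$. Otherwise an average of $K$ points of $C$ would have $K$ coordinates exceeding one, giving $\Lambda\ge K\log2>\Lambda$. These indices contribute at most $K$.

Let $J$ be the set of remaining indices. For $i\in J$ we have $\mathbb EV_i<1$ and $V_i\le K$. Use $\log(1+\mathbb EV_i)\le\mathbb EV_i$, together with

$$t-\log(1+t)\le\log(1+t^2)\qquad(0\le t\le1).\tag{5.1}$$

The contribution of $J$ is then at most

$$\Lambda+\sum_{i\in J}\mathbb E\big[V_i1_{V_i>1}\big]\le\Lambda+2\sum_m\sum_{i\in J}m\Pr(V_i>m),$$

where $m$ runs over the powers of two with $1\le m<K$.

Fix such an $m$. The average of $m$ independent copies of $V$ lies in $C$. For $i\in J$, Markov's inequality gives $\tau_i:=\Pr(V_i>m)\le1/m$. So the $i$-th coordinate of the average exceeds one with probability at least

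$$1-(1-\tau_i)^m\ge m\tau_i/2.$$

Hence $\Lambda\ge\frac{\log2}2\sum_{i\in J}m\tau_i$, and $\sum_{i\in J}m\tau_i\le3\Lambda$. Altogether,

$$\Theta\le2\Lambda+K+6\Lambda(1+\log_2K).$$

(ii) Put $R=\max_{x\in C}\sum_ix_i$. By symmetry and convexity, $(R/n,\dots,R/n)\in C$.

If $R\ge n$, take $\alpha_i=R/n$. Then $\Gamma_\alpha\le n\log(1+R/n)\le\Lambda$.

If $R<n$, take $\alpha=0$. By (5.1), for every $v\in C$,

$$\sum_i\gamma(0,v_i)\le\Lambda+s,\qquad s=\sum_{v_i>1}v_i<n.$$

Suppose $s>0$, so that $s>1$. Replacing the entries $v_i\le1$ by zero gives a point of $C$. This point majorizes the vector consisting of $\lfloor s\rfloor$ ones, one entry $s-\lfloor s\rfloor$, and zeros. A majorized vector is a convex combination of permutations of the majorizing one, so it also lies in $C$. Thus $\Lambda\ge\frac s2\log2$, and $s\le3\Lambda$. □

**Lemma 5.2** *Let $M\succeq I$, and suppose that $\langle M^{-1}(x-x^0),x-x^0\rangle\le\kappa\delta^2$ for all $x\in C$. Then*

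$$N(C,\delta)\lesssim1+\kappa+\log\det M.$$

**Proof.** After a rotation, $M=\operatorname{diag}(\mu_i)$. Apply Remark 3.5 to

$$C^+=\Big\{(x^+,x^-)\ge0:\ x^0+x^+-x^-\in C,\ \ \sum_i\frac{(x_i^++x_i^-)^2}{\mu_i}\le\kappa\delta^2\Big\}.$$

Give both copies of coordinate $i$ the weight $\sqrt{\mu_i}-1$. By (3.1),

$$\Gamma_\alpha(C^+,\delta/18)\le\log\det M+324\kappa.\qquad\square$$

We can now prove the main result.

**Theorem 5.3** *Let $C\subset\mathbb R^n$ be nonempty, compact and convex. Let $\omega$ be concave, nondecreasing and positive, and let $\delta>0$. Write $N=N(C,\delta)$ and $S=S(C,\delta)$.*

*(a) If $C$ is down-closed, then*

$$S\lesssim1+N\lesssim(1+S)\log(2+S).$$

*(b) If $C$ is a product of any number of down-closed, permutation-invariant sets, then*

$$1+N\asymp1+S.$$

*(c) If $C$ is a centrally symmetric polyhedron given by $p$ inequalities, then*

$$S/\log(4p)\lesssim1+N\lesssim1+S.$$

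*(d) If $C$ is any bounded polyhedron given by $p$ inequalities, then*

$$S/\log(4p)\lesssim1+N\lesssim(1+S)^2.$$

**Proof.** *Parts (a) and (b).* A down-closed set contains the box $[0,x]$ for each of its points $x$. So the lower bounds follow from Theorem 4.2 and (2.2).

The upper bounds follow from Theorem 3.4, Lemma 5.1, (2.2) and the inequality $\Lambda(C,\delta/9)\le81\Lambda(C,\delta)$. For (b), note that both $\Gamma_\alpha$ and $\Lambda$ are additive over products.

For the rest of the proof, let $\delta=1$.

*Lower bounds in (c) and (d).* Take an ellipsoid attaining $S$, with centre $z$, semi-axes $\sigma_i$ and orthonormal axes $e_i$. Each constraint $\langle a_j,x\rangle\le b_j$ satisfies

$$\sum_i\sigma_i^2\langle a_j,e_i\rangle^2\le(b_j-\langle a_j,z\rangle)^2.$$

Put $\tau=(2\log(4p))^{-1/2}$, and let $\xi\in\{-1,1\}^n$ be uniformly random. By Hoeffding's inequality, the point $z+\tau\sum_i\xi_i\sigma_ie_i$ violates a given constraint with probability at most $1/(4p)$. So more than $2^{n-1}$ sign vectors give points of $C$.

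A family $\mathcal F\subset\{-1,1\}^n$ *shatters* an index set if every sign pattern on that set occurs in $\mathcal F$. Pajor's lemma [9] states that $\mathcal F$ shatters at least $|\mathcal F|$ sets. Our family therefore shatters some set together with its complement. One of the two, say $J$, carries at least half of $\sum_i\log(1+\sigma_i^2)$.

The projection of $C$ onto the span of $\{e_i:i\in J\}$ contains a box with sides $2\tau\sigma_i$. Since $p\ge2$, we have $4\tau^2\le1$, and

$$\sum_{i\in J}\log(1+4\tau^2\sigma_i^2)\ge2\tau^2S=S/\log(4p).$$

Theorem 4.2 gives the claim.

*Upper bound in (c).* Assume that $C=-C$, and let $h_C$ be its support function. The set

$$\mathcal Q=\{Q\succeq0:\ \langle Q\xi,\xi\rangle\le h_C(\xi)^2\ \ \forall\xi\}$$

is compact and convex. It consists of the matrices with $Q^{1/2}\mathbb B\subset C$, and it contains $xx^T$ for every $x\in C$.

Let $Q$ maximize $\log\det(I+Q)$ on $\mathcal Q$, and put $M=I+Q$. Optimality in the direction $xx^T-Q$ gives

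$$\langle M^{-1}x,x\rangle\le\operatorname{tr}(M^{-1}Q)\le\log\det M\le S\qquad\forall x\in C.$$

Now apply Lemma 5.2.

*Upper bound in (d).* Fix $x^0\in C$, and put $m=\lfloor2S\rfloor+1$ and $M_0=I$. For $j=1,\dots,m$, let $w_j$ maximize $\langle M_{j-1}^{-1}w,w\rangle$ over $w\in C-x^0$, and set

$$M_j=M_{j-1}+w_jw_j^T/(4m^2).$$

The ellipsoid

$$\Big\{x^0+\frac1{2m}\sum_j(1+t_j)w_j:\ \|t\|\le1\Big\}$$

lies in $C$. Its squared semi-axes are the eigenvalues of $M_m-I$. Hence $\log\det M_m\le S<m\log2$.

Some step $j$ therefore multiplies the determinant by less than two. This means that $\langle M_{j-1}^{-1}w,w\rangle\le4m^2$ for all $w\in C-x^0$. Apply Lemma 5.2 with $M=M_{j-1}$ and $\kappa=4m^2$. □

**Remark 5.4** The same bounds hold for minimizing a convex function $f$ to accuracy $M\delta$, when the oracle returns the value and one subgradient of norm at most $M$. For the upper bounds, take $\omega\equiv2M$, replace $\delta$ by $\delta/2$, and use the subgradient inequality instead of monotonicity in Theorem 3.4. For the lower bounds, take $f=M\max_ju_j$ in Theorem 4.2 and return the gradient of the first maximal function.

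We do not know whether the logarithm in (a) can be removed. The bounds in (d) do not match, so the complexity on a general polyhedron remains undetermined.

## 6 Examples

**Example 6.1** Consider the setting of [1] with $C$ bounded and $F$ being $L$-Lipschitz. Let $\sigma>0$ be the least singular value of $A$, and put $R=\max_{x\in C}\sum_i(b-Ax)_i$.

In the slack variables $b-Ax\in\mathbb R^p_+$, the problem has the monotone mapping $-A(A^TA)^{-1}F$, which is $L/\sigma^2$-Lipschitz, and gaps are unchanged. By (3.1), $\Gamma_0\le R/\delta$. So Theorem 3.4 gives gap

$$O\big(LR^2/(\sigma^2T^2)\big)$$

after $T$ evaluations, with an absolute constant.

**Example 6.2** Let $C$ be the product of $m$ copies of $\{x\in\mathbb R^n_+:\sum_ix_i\le1\}$. To evaluate $\Lambda$, use vectors with equal nonzero entries for the lower bounds. For the upper bounds, use $\log(1+t^2)\le\min\{t^2,t,2\log(1+t)\}$ and Jensen's inequality. Theorem 5.3(b) gives

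$$1+N\asymp\begin{cases}1+m/\delta^2,&\delta\ge1,\\ m/\delta,&1/n\le\delta\le1,\\ mn\log\big(1+1/(n\delta)\big),&\delta\le1/n.\end{cases}$$

The first and last lines are the extragradient and cutting-plane regimes. Algorithm 3.1 is optimal up to absolute constants in all three.

Finally we answer the question of [5] about logarithmic factors for the two rates quoted in the introduction. The claim here is the absence of logarithms, not the exponents; see [5] and the concurrent work discussed there. The reduction in part (ii) is their accelerated level scheme, with our centres in place of Steiner points.

**Corollary 6.3** *Let $C=\{x\in\mathbb R^n:\|x\|_r\le R\}$, where $1\le r\le2$. Continuity is measured in the Euclidean norm.*

*(i) For $Rn^{-1/r}\le\delta\le R$, we have $1+N(C,\delta)\asymp(R/\delta)^r$.*

*(ii) For convex functions on $\mathbb R^n$ with $L$-Lipschitz gradient, the optimal deterministic error on $C$ after $T$ first-order queries, $1\le T<n$, is $\asymp LR^2/T^{1+2/r}$.*

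**Proof.** Lift $C$ to $C^+=\{(x^+,x^-)\ge0:\|x^++x^-\|_r\le R\}$. Since $\min(s,s^2)\le s^r$, inequality (3.1) gives

$$\Gamma_0(C^+,\delta)\le(R/\delta)^r.$$

Remark 3.5 gives the upper bound in (i). For the lower bound, $C$ contains a cube of side $\delta$ and dimension $\lfloor(R/\delta)^r\rfloor$, so Theorem 4.2 applies.

For the lower bound in (ii) we use [3, Proposition 2], after rescaling. It states the following. If $\min_{x\in C}\max_{i\le m}\xi_ix_i\le-\Delta$ for all signs $\xi_i$, then every method with fewer than $m$ queries has worst-case error $\gtrsim L\Delta^2/m$. Take $m=T+1$ and $\Delta=Rm^{-1/r}$.

For the upper bound, work on $C^+$, where the lifted function $f$ has a $2L$-Lipschitz gradient. Fix a level $\ell$ and an integer $K\ge1$. Put $\delta=26RK^{-1/r}$, so that $25\Gamma_0<K$. Start with any $y\in C^+$ and $j=0$.

Let $z$ be the current centre from Step 1 of Algorithm 3.1, with $\alpha=0$. Put $\tau=2/(j+2)$ and $x=(1-\tau)y+\tau z$. Query $x$ and form

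$$H=\{v\in C^+: f(x)+\langle\nabla f(x),v-x\rangle\le\ell\}.$$

If $H$ is empty, then $\min f>\ell$. Otherwise let $z^+$ be the projection of $z$ onto $H$. There are two cases.

- If $\|z-z^+\|>2\delta$, make the cut of Step 3 with $q=z-z^+$. Every $v\in C^+$ with $f(v)\le\ell$ lies in $H$, so it satisfies $\langle q,z-v\rangle\ge2\delta\|q\|$. By Lemma 3.2, reaching Step 4 proves that $\min f>\ell$. This happens after at most $K$ cuts.

- If $\|z-z^+\|\le2\delta$, replace $y$ by $y^+=(1-\tau)y+\tau z^+$ and increase $j$ by one. Smoothness and convexity give
$$f(y^+)-\ell\le(1-\tau)(f(y)-\ell)+4L\delta^2\tau^2.$$
By induction, $f(y)-\ell\le16L\delta^2/(j+1)$ after $j\ge1$ such updates.

Thus $2K$ queries either prove that $\min f>\ell$ or produce a point $y$ with

$$f(y)\le\ell+O(LR^2/K^{1+2/r}).$$

One query and the smoothness inequality give an interval of length $O(LR^2)$ containing $\min f$, together with a point whose value is at most its upper end. Take $\ell$ to be the midpoint. Take the least $K$ for which the error term above is at most a quarter of the length. Each run reduces the length to at most $3/4$ of its value, so the costs are bounded by a geometric series. Error $\varepsilon$ therefore requires

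$$O\big(1+(LR^2/\varepsilon)^{r/(r+2)}\big)$$

queries. □

## References

[1] Anh P. N., *An interior proximal method for solving monotone generalized variational inequalities*, East-West J. of Mathematics, 10 (2008) 83-102.

[2] Auslender A., Teboulle M., and Ben-Tiba S., *A logarithmic-quadratic proximal method for variational inequalities*, Computational Optimization and Applications, 12 (1999) 31-40.

[3] Guzmán C., and Nemirovski A., *On lower complexity bounds for large-scale smooth convex optimization*, J. of Complexity, 31 (2015) 1-14; arXiv:1307.5001.

[4] Javanmard A., and Zhang L., *The minimax risk of truncated series estimators for symmetric convex polytopes*, IEEE International Symposium on Information Theory (2012).

[5] Loginov T., Gasnikov A., Dorn Y., Shestakov A., Tupitsa N., Osmanov O., and Dvinskikh D., *The complexity of convex optimization with mismatched geometry*, arXiv:2609.32910 (2026).

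[6] Nemirovski A., *Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems*, SIAM J. Optimization, 15 (2004) 229-251.

[7] Nemirovski A., Onn S., and Rothblum U. G., *Accuracy certificates for computational problems with convex structure*, Mathematics of Operations Research, 35 (2010) 52-78.

[8] Nemirovsky A. S., and Yudin D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley (1983).

[9] Pajor A., *Sous-espaces $\ell_1^n$ des espaces de Banach*, Hermann, Paris (1985).

[10] Tarasov S. P., Khachiyan L. G., and Erlikh I. I., *The method of inscribed ellipsoids*, Soviet Mathematics Doklady, 37 (1988) 226-230.

[11] Tseng P., *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control and Optimization, 38 (2000) 431-446.
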